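# FOUR MOMENTS ARE NECESSARY AND SUFFICIENT FOR THE EFFICIENCY OF AIC IN SAME-REALIZATION PREDICTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a series be generated by an autoregression of infinite order, and let its next value be predicted by least squares with the order chosen by AIC. Ing and Wei [*Ann. Statist.* **33** (2005) 2423–2474] proved that this predictor is asymptotically efficient in unconditional mean squared error. They required finite moments of every order and a condition on the shape of the risk curve, and they left the relaxation of the moment assumption open. We show that four moments suffice. We also remove the shape condition, and we need only absolutely summable coefficients and a maximal order $o(n^{1/2})$. The moment condition is optimal: if the fourth moment is infinite, every order selection rule has infinite mean squared prediction error. The same conclusions hold for FPE, $C_p$, $S_p$ and Shibata's criterion.

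## 1. Introduction

A fitted autoregression is usually used to forecast the series from which it was estimated. The estimated coefficients, the selected order and the regressors of the forecast then depend on the same data, and one large observation can affect all three. It is therefore natural to ask how heavy the tails of the noise may be before order selection loses its optimality. This paper answers the question for AIC and its variants.

Let $x_1,\dots,x_n$ be observed from

$$x_t+\sum_{i\ge1}a_ix_{t-i}=e_t,\qquad t\in\mathbb Z,\tag{1.1}$$

where the $e_t$ are independent with mean zero and variance $\sigma^2>0$. The candidate orders are $1,\dots,K_n$. Put $N=n-K_n$ and $\mathbf x_t(k)=(x_t,\dots,x_{t-k+1})'$, and let $\sum_t$ denote summation over $K_n\le t\le n-1$. The least squares predictor of order $k$ is

$$\hat x_{n+1}(k)=\mathbf x_n'(k)\hat R_n^{-1}(k)\frac1N\sum_t\mathbf x_t(k)x_{t+1},\qquad \hat R_n(k)=\frac1N\sum_t\mathbf x_t(k)\mathbf x_t'(k).$$

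A data-driven order $\hat k$ is judged by its excess mean squared prediction error (MSPE),

$$q_n(\hat k)=E\{x_{n+1}-\hat x_{n+1}(\hat k)\}^2-\sigma^2 .$$

Let $\sigma^2+B_k$ be the mean squared error of the best linear predictor based on $k$ lags, and define

$$L_n(k)=k\sigma^2/N+B_k,\qquad L_n^*=L_n(k_n^*)=\min_{1\le k\le K_n}L_n(k).$$

Shibata [15] showed that, for Gaussian noise, AIC attains $L_n^*$ in probability when the series to be predicted is an independent copy of the data. Building on [6], Ing and Wei ([7], Theorem 2) obtained the same-realization result $q_n(\hat k)/L_n^*\to1$. Besides infinite order and a continuity condition on the noise distribution, they assumed:

- $\sup_tE|e_t|^s<\infty$ for every $s$;
- their condition (K.6), which makes $L_n(k)$ rise at a prescribed rate as $k$ moves away from $k_n^*$;
- $\sum_i i^{1/2}|a_i|<\infty$ and $K_n^{2+\delta_1}\asymp n$ for some $\delta_1>0$.

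The first assumption excludes every Student distribution. Section 6 of [7] explains that it can be relaxed by shrinking the candidate set to $K_n^{6+\delta}=O(n)$. Even then, 20 moments are used for nonrandom orders, and the number needed after selection may depend on (K.6).

Ing [4] extended the theory to accumulated prediction errors and general penalties, again with all moments and a version of (K.6). Integrated processes were treated in [5]. Fewer moments are known to suffice for convergence in probability of the independent-realization risk: eight in [10], and $4+\delta$ in Remark 6 of [7]. For that risk, Jirak and Köstenberger [8] allow general weak dependence, with more than eight moments. For the same-realization MSPE at a fixed order, Huang, Ing and Yu [3] use $6+\delta$ moments and allow conditional heteroscedasticity; they report that earlier results needed at least $8+\delta$.

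We prove $q_n(\hat k)/L_n^*\to1$ with four moments, without (K.6), and under Shibata's original conditions on $a_i$ and $K_n$. Section 2 lists the assumptions and treats nonrandom orders. Section 3 states the main theorem. Section 4 shows that the fourth moment is necessary. Proofs are in Section 5, and Section 6 contains concluding remarks.

## 2. Preliminary results

We use the following assumptions.

**(A.1)** $\sum_i|a_i|<\infty$, and $1+\sum_ia_iz^i\ne0$ for $|z|\le1$.

**(A.2)** For some $\alpha,C_0>0$, $P(|e_t-z|\le\epsilon)\le C_0\epsilon^\alpha$ for all $t$, $z$ and $\epsilon>0$.

**(A.3)** $\sup_tEe_t^4<\infty$.

**(A.4)** $K_n\to\infty$ and $K_n=o(n^{1/2})$.

**(A.5)** Infinitely many $a_i$ are nonzero.

**Remark 1.** Assumptions (A.2) and (A.5) are (K.2) and (K.5) of [7]. The other three are strictly weaker than their counterparts there. For each fixed $m$ we have $NL_n^*\ge\min(m\sigma^2,NB_m)$, and $B_m>0$ by (A.5). Also $L_n^*\le L_n(K_n)$. Hence

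$$NL_n^*\to\infty,\qquad L_n^*\to0.\tag{2.1}$$

The next two results give (2.4) and (2.6) of [7] with four moments.

**Proposition 1.** *Under (A.1)–(A.4), for each $q>0$,*
$$\limsup_{n\to\infty}\max_{k\le K_n}E\|\hat R_n^{-1}(k)\|^q<\infty .$$

**Proposition 2.** *Under (A.1)–(A.5),*
$$\lim_{n\to\infty}\max_{k\le K_n}|q_n(k)/L_n(k)-1|=0 .$$

## 3. The MSPE of AIC and its variants

Let $N\hat\sigma_k^2$ be the residual sum of squares at order $k$. As in [7], the criteria are

$$\mathrm{AIC}(k)=\log\hat\sigma_k^2+\frac{2k}n,\qquad \mathrm{FPE}(k)=\frac{n+k}{n-k}\hat\sigma_k^2,\qquad S_n(k)=(N+2k)\hat\sigma_k^2,$$

$$S_p(k)=\frac{N(N-1)\hat\sigma_k^2}{(N-k)(N-k-1)},\qquad C_p(k)=N\hat\sigma_k^2-\frac{(N-2k)N}{N-K_n}\hat\sigma_{K_n}^2 .$$

We need only one property of a minimizer $\hat k$. For each $k\ne\hat k$ there is an $\omega_k$ such that

$$\begin{gathered}N(\hat\sigma_{\hat k}^2-\hat\sigma_k^2)+2(\hat k-k)\omega_k\le0,\\ (1-CK_n/N)\hat\sigma^2_{K_n}\le\omega_k\le(1+CK_n/N)\hat\sigma^2_{\max(k,\hat k)},\end{gathered}\tag{3.1}$$

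where $C$ is a constant. For $C_p$ this is immediate. Each of the other criteria is equivalent to $g(k)\hat\sigma_k^2$, where, for $k<l$,
$$g(l)/g(k)-1=2(l-k)N^{-1}\{1+O(K_n/N)\}.$$
This also gives (3.1).

**Theorem 1.** *Assume (A.1)–(A.5). Let $\hat k$ minimize AIC, FPE, $S_n$, $S_p$ or $C_p$ over $1\le k\le K_n$, or more generally satisfy (3.1). Then*

$$\lim_{n\to\infty}\frac{E\{x_{n+1}-\hat x_{n+1}(\hat k)\}^2-\sigma^2}{L_n^*}=1 .$$

The predictor is neither truncated nor regularized. The function $L_n$ may have several widely separated minimizers, which (K.6) rules out.

The proof also yields Theorem 1 of [7] under the weaker assumptions.

**Corollary 1.** *Under the same assumptions, apply the fitted coefficients of order $\hat k$ to an independent copy of $\{x_t\}$. The unconditional excess MSPE is then also $L_n^*\{1+o(1)\}$.*

Two difficulties arise in the proof of Theorem 1. First, the forecast is quadratic in $e_n$, so its square need have no moment above the first. Exceptional events therefore cannot be discarded by applying Hölder's inequality to the forecast error. We instead isolate a multilinear part, which has four moments, and control the rest by conditioning on one or two innovations at a time.

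Second, without (K.6) the selected order need not be close to $k_n^*$. We show that the fluctuations of the criterion are asymptotically Brownian. Near ties between distant orders are then unlikely, so the last observations have almost no effect on the choice.

## 4. Efficiency and the necessity of the fourth moment

Following [7], call $\hat k$ *asymptotically efficient* if $q_n(\hat k)$ is finite for large $n$ and
$$\limsup_{n\to\infty}\frac{q_n(\hat k)}{\min_{k\le K_n}q_n(k)}\le1 .$$
Proposition 2 and Theorem 1 show that the five criteria have this property. The converse applies to every rule.

**Theorem 2.** *Assume (A.1), (A.2) and $n>2K_n$. If $Ee_n^4=\infty$, then $q_n(\hat k)=\infty$ for every order $\hat k=\hat k(x_1,\dots,x_n)\in\{1,\dots,K_n\}$.*

**Corollary 2.** *Let the $e_t$ be identically distributed, and assume (A.1), (A.2), (A.4) and (A.5). The following are equivalent:*

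1. *$Ee_1^4<\infty$;*
2. *AIC, FPE, $S_n$, $S_p$ and $C_p$ are asymptotically efficient for same-realization predictions;*
3. *some order selection rule has finite MSPE for infinitely many $n$.*

For example, take Student noise with $d>2$ degrees of freedom. AIC is efficient if $d>4$, and its MSPE is infinite if $d\le4$.

## 5. Proofs

We take $\sigma=1$, write $K=K_n$, and assume that $n$ is large, except in the proof of Theorem 2. Constants $c,C>0$ do not depend on $n$ or on any running index. Let $\mathcal F_t=\sigma(e_s:s\le t)$. We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $|\cdot|_1$ for the $\ell^1$ norm.

**Coordinates.** For $v=(v_0,v_1,\dots)$ put $\xi_t(v)=\sum_jv_je_{t-j}$, and let $S$ be the right shift. By Wiener's lemma, $x_t=\xi_t(b)$ with $b_0=1$ and $|b|_1<\infty$. Thus $x_{t+1}=e_{t+1}+\xi_t(\mu)$, where $\mu=(b_1,b_2,\dots)$.

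Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization of $b,Sb,S^2b,\dots$, and let $V_k=\operatorname{span}(\phi_1,\dots,\phi_k)$. We identify $V_k$ with $\mathbb R^k$. Let $\beta_k$ be the component of $\mu$ orthogonal to $V_k$. Then $|\beta_k|^2=B_k$ and $|\beta_k-\beta_l|^2=|B_k-B_l|$.

Baxter's inequality ([1]; [2], Lemma 4) states that the coefficients $a(k)$ of the best predictor of order $k$ satisfy $|a(k)-a|_1\le C\sum_{i>k}|a_i|$ for large $k$. Since $\xi_t(\phi_i)$ is a standardized backward prediction error of order $i-1$, it follows that

$$\sup_i|\phi_i|_1<\infty,\qquad|\beta_k|_1\to0.\tag{5.1}$$

Each $v\in V_{K+1}$ is a convolution $b*d$, with $d$ supported on $\{0,\dots,K\}$ and $c|v|\le|d|\le C|v|$. Let $\Pi$ be the projection onto the coordinates $0,\dots,2K-1$. For such $v$,

$$|v|_1\le C\sqrt K|v|,\qquad|v-\Pi v|\le\epsilon_n|v|,\qquad\epsilon_n=C\sum_{l\ge K}|b_l|\to0.\tag{5.2}$$

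**Multilinear polynomials.** A *polynomial* will mean an $L^2$-convergent sum $U=\sum_Jc_Je_J$. Here $e_J=\prod_{s\in J}e_s$, the sets $J$ have between one and four elements, and the $c_J$ are real numbers or vectors. A *form* is a real polynomial in which all $J$ have the same size.

A superscript $(s)$ means that $e_s$ is set to zero. We write $U=U^{(s)}+e_s\partial_sU$, and note that $\sum_s\|\partial_sU\|_2^2\le4\|U\|_2^2$. The Wick product $\diamond$ is bilinear, with $e_J\diamond e_{J'}=e_{J\cup J'}$ for disjoint $J,J'$ and $e_J\diamond e_{J'}=0$ otherwise. We use four standard facts.

**(M1)** If $p\ge2$ and $\sup_t\|e_t\|_p<\infty$, then $\|U\|_p\le C\|U\|_2$. This follows from Burkholder's inequality by induction on the degree. It always applies with $p=4$.

**(M2)** Let real polynomials $U_k$, indexed by an interval of integers, satisfy $\|U_k-U_l\|_2^2\le|t_k-t_l|$ for a monotone sequence $t_k$. Then
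$$\Big\|\max_{k,l}|U_k-U_l|\Big\|_4^2\le C\max_{k,l}|t_k-t_l| .$$
This is (M1) combined with Móricz's maximal inequality ([11], Theorem 1).

**(M3)** Let $r\in\{3,4\}$. Let $U'$ be $U$ evaluated at another independent sequence with bounded fourth moments and the same first $r-1$ moments. If $\psi$ has bounded derivatives up to order $r$, then

$$|E\psi(U)-E\psi(U')|\le C\|\psi^{(r)}\|_\infty\|U\|_2^2\sup_s\|\partial_sU\|_2^{r-2}.$$

This is Lindeberg's replacement argument as used in [12]. By Taylor's formula and (M1), replacing $e_s$ costs at most $C\|\psi^{(r)}\|_\infty\|\partial_sU\|_2^r$.

**(M4)** Let $X_i$ be forms of one degree with $\|\sum d_iX_i\|_2\le|d|$ for all $d$. Let $U_i$ be forms of one degree, with total degree at most four. Then
$$\Big\|\sum_iX_i\diamond U_i\Big\|_2^2\le6\sum_i\|U_i\|_2^2 .$$
Indeed, a set splits as $J\cup J'$ in at most six ways. Apply the Cauchy–Schwarz inequality to the splittings, and then the hypothesis for each fixed $J'$.

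**Basic statistics.** Define $\zeta(v)=N^{-1/2}\sum_te_{t+1}\xi_t(v)$ and

$$Q(u,v)=N^{-1}\sum_t\xi_t(u)\xi_t(v)=\langle u,v\rangle+\langle\Delta u,v\rangle+N^{-1/2}\eta(u,v).$$

Here $\Delta$ multiplies coordinate $j$ by $\Delta_j=N^{-1}\sum_t(e_{t-j}^2-1)$, and
$$\eta(u,v)=N^{-1/2}\sum_t\sum_{i\ne j}u_iv_je_{t-i}e_{t-j}.$$
We abbreviate $Q(v,v)$ to $Q(v)$. Counting monomials gives

$$E\zeta(u)\zeta(v)=\langle u,v\rangle,\qquad\|\partial_s\zeta(v)\|_2^2\le2|v|^2/N,\qquad\|\eta(u,v)\|_2\le\sqrt2\,|u|_1|v|.\tag{5.3}$$

For the last bound, take $u$ to be a coordinate vector and then use the triangle inequality.

Let $\delta=\sup\{|\Delta v|:v\in V_K,\ |v|=1\}$. Writing $v=b*d$ gives $\delta\le C\sum_l|b_l|\max_{l\le j<l+K}|\Delta_j|$. Doob's inequality and the definition of $\Delta_j$ yield

$$\|\delta\|_2\le CN^{-1/2},\qquad|\delta-\delta^{(s)}|\le e_s^2/N.\tag{5.4}$$

Put $y_i=\xi_n(\phi_i)$, $\zeta_i=\zeta(\phi_i)$ and $\eta_{ij}=\eta(\phi_i,\phi_j)$. Let $\mathbf y_k$ and $\boldsymbol\zeta_k$ collect the first $k$ of the $y_i$ and the $\zeta_i$. Both families are orthonormal in $L^2$. By (5.1) and the Cauchy–Schwarz inequality, every random variable $X\ge0$ satisfies

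$$E(|\mathbf y_K|^2X)\le CK\sup_sE(e_s^2X).\tag{5.5}$$

**Lemma 1.** *Let $U$ and $T$ be any of the $\zeta_i$ and $\eta_{ij}$. Each of*

$$y_iU-y_i\diamond U,\qquad UT-E(UT)-U\diamond T,\qquad\sum_s\{\partial_sU\,\partial_sT-E(\partial_sU\,\partial_sT)\}$$

*has $L^2$ norm at most $CN^{-1/2}$.*

*Proof.* By (5.1) and bilinearity, we may replace $y_i$ by a single innovation, and $U$ and $T$ by sums of the form $N^{-1/2}\sum_te_{t+p}e_{t+q}$ with $p\ne q$. The first expression then has at most two terms, each of the form $N^{-1/2}e_s^2e_r$.

Each of the other two is $N^{-1}$ times a centered sum of at most $4N$ products of innovations. No exponent in these products exceeds two, so their variances are bounded. Each product is independent of all but a bounded number of the others. ∎

Lemma 1, (M2) and (M4) imply

$$\Big\|\max_{k\le m}\big||\boldsymbol\zeta_k|^2-k\big|\Big\|_2\le C(\sqrt m+m/\sqrt N)\le C\sqrt m,\qquad m\le K.\tag{5.6}$$

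The next lemma gives tail bounds that do not follow from Chebyshev's inequality.

**Lemma 2.** (i) *Let $U$ be a polynomial with $\|U\|_2^2\le3$ and $\sup_s\|\partial_sU\|_2^2\le3/N$, and put $\Lambda=1+|U|^2$. Then $E\Lambda^2\le C$, $E(\Lambda\wedge\sqrt N)^4\le C$, and*
$$P(\Lambda>z)\le C(z^{-6}+N^{-1}z^{-2}),\qquad z>0 .$$

(ii) *For $m\le K$ and $z\ge1.2m$,*
$$P(|\boldsymbol\zeta_m|^2>z)\le C(m^3z^{-6}+m^2N^{-1}z^{-2}).$$
*In particular, $E(|\boldsymbol\zeta_K|^2-\sqrt N)_+\le CN^{-1/2}$.*

*Proof.* Let the $e_t'$ be independent with mean zero, supported on the two roots of $w^2=(Ee_t^3)w+1$. They are uniformly bounded and have the same first three moments as the $e_t$.

Take a smooth $\chi$ with values in $[0,1]$, equal to zero below $0.9$ and to one above $1$. Applying (M3) with $r=4$ to $\psi(u)=\chi(|u|^2/z)$ gives

$$P(|U|^2>z)\le P(|U'|^2>0.9z)+Cz^{-2}\|U\|_2^2\sup_s\|\partial_sU\|_2^2 .$$

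For (i), bound the first term by (M1) with $p=12$.

For (ii), the quadratic relation satisfied by $e_t'$ shows that $|\boldsymbol\zeta_m'|^2-m$ is a polynomial in our sense. Its $L^2$ norm is at most $C\sqrt m$, since (5.6) holds for the $e_t'$ as well. Now use (M1) with $p=6$ and the inequality $0.9z-m\ge z/15$.

The bound on $E\Lambda^2$ is (M1), and the other moment bounds follow by integrating the tails. ∎

Define

$$\lambda=\min\Big\{N^{-1}\sum_t\xi_{t+1}(v)^2:v\in V_{K+1},\ |v|=1\Big\},\qquad G=\{\lambda\ge0.99\}.$$

Since $SV_K\subset V_{K+1}$, we have $Q(v)\ge\lambda|v|^2$ on $V_K$. Also $\hat\sigma_K^2\ge\lambda$, because the residuals are $\xi_{t+1}(v)$ for some $v\in V_{K+1}$ with $v_0=1$.

**Lemma 3.** *Fix $q>0$. For large $n$, uniformly over sets $J\subset\mathbb Z$ with at most two elements,*
$$E(\lambda^{-q}1_{G^c}\mid e_s,\ s\in J)\le n^{-3}\quad\text{a.s.}$$

*Proof.* All probabilities below are conditional on $(e_s)_{s\in J}$. By the Cauchy–Schwarz inequality, it suffices to prove $P(G^c)\le2e^{-\sqrt n}$ and $E\lambda^{-2q}\le n^C$.

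*The first bound.* Put $\epsilon=10^{-3}$. By (A.3), choose $M$ such that, for every $s\notin J$, $P(|e_s|>M)\le\epsilon/2$ and $\operatorname{Var}(e_s\mid|e_s|\le M)\ge1-\epsilon$. Call $s\in\{1,\dots,n\}\setminus J$ *free* if $|e_s|\le M$.

Let $\mathcal G$ be generated by the set of free indices and all the other innovations. Given $\mathcal G$, the free variables are independent and bounded by $M$. By Hoeffding's inequality, except with probability $e^{-cn}$, at most $\epsilon N$ of the indices $1,\dots,n$ are not free. We work on this event.

Let $f_v^2=\sum_t\xi_{t+1}(v)^2$ and $\Psi(v)^2=E(f_v^2\mid\mathcal G)$. For each $j<2K$, at least $(1-2\epsilon)N$ of the indices $t+1-j$ are free. Bounding second moments below by variances and using (5.2), we get

$$\Psi(v)^2\ge(1-\epsilon)(1-2\epsilon)N|\Pi v|^2\ge(1-4\epsilon)N|v|^2,\qquad v\in V_{K+1}.$$

The function $f_v$ is convex in the free variables. Its Lipschitz constant is at most $|v|_1\le C\sqrt{K/N}\,\Psi(v)$.

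Talagrand's inequality [16] states that a convex $L$-Lipschitz function of independent variables in $[-M,M]$ deviates from its median by more than $z$ with probability at most $4\exp\{-z^2/(16M^2L^2)\}$. It follows that the median of $f_v$ is $\Psi(v)\{1+O(\sqrt{K/N})\}$, and that

$$P\{|f_v-\Psi(v)|>\epsilon\Psi(v)\mid\mathcal G\}\le4e^{-cN/K}.$$

The unit sphere of the Euclidean norm $\Psi$ has a $1/4$-net with at most $9^{K+1}$ points. If none of these points deviates, then $|f_v^2-\Psi(v)^2|\le6\epsilon\Psi(v)^2$ for all $v$, and so $\lambda\ge1-10\epsilon$. By (A.4), $4\cdot9^{K+1}e^{-cN/K}\le e^{-\sqrt n}$.

*The second bound.* Put $p=K+1$, and let $X$ have rows $\mathbf x_t'(p)$, $K<t\le n$. Its least singular value satisfies $N\lambda\ge c\,s_{\min}(X)^2$.

Multiply $X$ on the left by the lower triangular matrix $(a_{i-j})$, where $a_0=1$. This matrix has bounded norm. By (1.1), row $t$ becomes $(e_t,\dots,e_{t-K})$ plus an $\mathcal F_K$-measurable vector.

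Fix an integer $r>4q/\alpha$. Since $p^2=o(n)$, we can choose $rp$ rows whose windows $\{t-K,\dots,t\}$ are disjoint, lie in $(K,n]$, and avoid $J$. Given $\mathcal F_K$, these rows form $r$ independent square matrices with independent rows.

If one such matrix has $s_{\min}\le z$, then some row lies within $z\sqrt p$ of the span of the others (compare [14]). A unit normal to that span has a coordinate of modulus at least $p^{-1/2}$. By (A.2), the event therefore has probability at most $C_0p(pz)^\alpha$. Consequently $P(\lambda\le z)\le n^Cz^{r\alpha/2}$, and integration gives $E\lambda^{-2q}\le n^C$. ∎

*Proof of Proposition 1.* We have $\|\hat R_n^{-1}(k)\|\le C/\lambda$ for all $k\le K$. Apply Lemma 3. ∎

**Decomposition of the forecast error.** Let $Q_k=(Q(\phi_i,\phi_j))_{i,j\le k}$ and $\mathbf w_k=(Q(\phi_i,\beta_k))_{i\le k}$. Then $\hat x_{n+1}(k)=\xi_n(\hat\mu_k)$, where

$$\hat\mu_k=\mu-\beta_k+h_k,\qquad h_k=N^{-1/2}Q_k^{-1}\boldsymbol\zeta_k+g_k,\qquad g_k=Q_k^{-1}\mathbf w_k .$$

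Put $D(k)=\xi_n(\mu-\hat\mu_k)$, so that $q_n(\hat k)=ED(\hat k)^2$. Write

$$D(k)=D_0(k)-N^{-1/2}\rho(k)-\mathbf y_k'g_k,\tag{5.7}$$

where

$$D_0(k)=\xi_n(\beta_k)-N^{-1/2}\sum_{i\le k}y_i\diamond\zeta_i,\qquad\rho(k)=\mathbf y_k'Q_k^{-1}\boldsymbol\zeta_k-\sum_{i\le k}y_i\diamond\zeta_i .$$

Since $\lambda|\hat\mu_k|^2\le Q(\hat\mu_k)\le N^{-1}\sum_tx_{t+1}^2$, Lemma 3 and (5.5) give

$$E\Big\{\max_kD(k)^2;G^c\Big\}\le CK\sup_{r,s}E\{(1+e_r^2)e_s^2\lambda^{-1};G^c\}=o(N^{-1}).\tag{5.8}$$

Lemmas 4 and 5 deal with the last two terms of (5.7).

**Lemma 4.** *There are nonnegative random variables $\rho_0$ and $T_1\le\dots\le T_K$, with $\|\rho_0\|_2\to0$ and $\|T_m\|_4\le Cm$, such that on $G$*
$$|\rho(k)|\le\rho_0+CN^{-1/4}T_k,\qquad k\le K .$$

*Proof.* Define

$$\rho_1=\sum_{i\le K}|y_i\zeta_i-y_i\diamond\zeta_i|,\qquad\rho_2^2=\sum_{j\le K}\Big(\sum_{i\le K}|y_i\eta_{ij}-y_i\diamond\eta_{ij}|\Big)^2,$$

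$$T_m^2=\sum_{j\le m}\max_{k\le m}\Big(\sum_{i\le k}y_i\diamond\eta_{ij}\Big)^2 .$$

By Lemma 1, $\|\rho_1\|_2\le CKN^{-1/2}$ and $\|\rho_2\|_2\le CK^{3/2}N^{-1/2}$. By (M2) and (M4), $\|T_m\|_4\le Cm$. On $G$,

$$|\rho(k)|\le\rho_1+C|\boldsymbol\zeta_K|\min\{|\mathbf y_K|,\ |(Q_k-I)\mathbf y_k|\},$$

$$|(Q_k-I)\mathbf y_k|\le\delta|\mathbf y_K|+N^{-1/2}(T_k+\rho_2).$$

Put $F=(|\boldsymbol\zeta_K|-N^{1/4})_+$. The asserted inequality then holds with

$$\rho_0=\rho_1+C\{F|\mathbf y_K|+N^{1/4}(1\wedge\delta)|\mathbf y_K|+N^{-1/4}\rho_2\}.$$

The first and last terms tend to zero in $L^2$ by (A.4). Since $|F-F^{(s)}|\le|e_s||\partial_s\boldsymbol\zeta_K|$, Lemma 2(ii) and (5.3) give
$$E(e_s^2F^2)\le CEF^2+CK/N\le CN^{-1/2}.$$
By (5.4), $(1\wedge\delta)^2\le2(\delta^{(s)})^2+2e_s^2/N$, so $E\{e_s^2(1\wedge\delta)^2\}\le C/N$. By (5.5), each of the two middle terms has second moment $O(KN^{-1/2})=o(1)$. ∎

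Note that $N^{-1/4}\|T_m\|_4=o(\sqrt m)$, uniformly in $m\le K$.

Now fix any deterministic sequence $k_\circ\le K$. Put $L_\circ=L_n(k_\circ)$ and $\nu=NL_\circ$; by (2.1), $\nu\to\infty$. Define

$$\Lambda=1+N^{-1}\sum_te_{t+1}^2+\{N^{-1}|\boldsymbol\zeta_{k_\circ}|^2+Q(\beta_{k_\circ})\}/L_\circ .$$

Then $\Lambda=1+|U|^2$, where $U$ has components $N^{-1/2}e_{t+1}$, $\nu^{-1/2}\zeta_i$ ($i\le k_\circ$) and $\nu^{-1/2}\xi_t(\beta_{k_\circ})$. By (5.3), Lemma 2(i) applies to $U$ and to every $U^{(s)}$.

**Lemma 5.** *Suppose that $\hat k$ satisfies (3.1), or that $\hat k\equiv k_\circ$. Then*

$$B_{\hat k}+|g_{\hat k}|^2\le C\Lambda L_\circ\quad\text{on }G,\tag{5.9}$$

*and*
$$E\{(\mathbf y_{\hat k}'g_{\hat k})^2;G\}\le CKN^{-1/2}L_\circ=o(L_\circ).$$

*Proof.* The vector $g_k$ is the $Q$-orthogonal projection of $\beta_k$ onto $V_k$. If $k\ge k_\circ$, then $g_k+\beta_{k_\circ}-\beta_k$ is the corresponding projection of $\beta_{k_\circ}$. Hence $|g_k|\le CQ(\beta_{k_\circ})^{1/2}+B_{k_\circ}^{1/2}$ on $G$. This proves (5.9) when $\hat k\ge k_\circ$. It also shows that $|\hat\mu_{k_\circ}-\mu|^2\le C\Lambda L_\circ$.

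If $\hat k<k_\circ$, then (3.1) and $\hat\sigma^2_{k_\circ}\le C\Lambda$ give

$$0.99|\hat\mu_{\hat k}-\hat\mu_{k_\circ}|^2\le\hat\sigma_{\hat k}^2-\hat\sigma^2_{k_\circ}\le3k_\circ\hat\sigma^2_{k_\circ}/N\le C\Lambda L_\circ .$$

Thus $B_{\hat k}+|h_{\hat k}|^2=|\hat\mu_{\hat k}-\mu|^2\le C\Lambda L_\circ$. Since $|g_{\hat k}|\le|h_{\hat k}|+CN^{-1/2}|\boldsymbol\zeta_{k_\circ}|$, (5.9) follows in this case too.

Next, put

$$\Omega^2=\frac1N\sum_{i\le K}\max_{k\le K}\frac{L_\circ\,\eta(\phi_i,\beta_k)^2}{(L_\circ+B_k)^2}.$$

By (5.3) and (M2), $\|\max_{k:B_k\le z}|\eta(\phi_i,\beta_k)|\|_4\le C\sqrt z$. Summing over $z=2^jL_\circ$, $j\ge0$, shows that each maximum in $\Omega^2$ has bounded $L^2$ norm. Since $\beta_k\perp V_k$, we obtain

$$|\mathbf w_k|\le(\delta+\Omega)(L_\circ+B_k)/\sqrt{L_\circ},\qquad\|\Omega\|_4^2\le CK/N.\tag{5.10}$$

Let $\Theta=\delta+\Omega^2$, so that $\|\Theta\|_2\le CN^{-1/2}$. Because $\Lambda\ge1$, (5.9) and (5.10) imply that on $G$

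$$|g_{\hat k}|^2\le CL_\circ X,\qquad X=\min(\Lambda,\Lambda^2\Theta).$$

Fix $s$. We have $\Lambda\le4\max(\Lambda^{(s)},e_s^2|\partial_sU|^2)$. Distinguish which entry is larger, and whether $\Lambda^{(s)}$ exceeds $\sqrt N$. This gives

$$X\le4e_s^2|\partial_sU|^2+4N^{-1/2}(\Lambda^{(s)})^2+16(\Lambda^{(s)}\wedge\sqrt N)^2\Theta .$$

Both $\partial_sU$ and $\Lambda^{(s)}$ are independent of $e_s$. Lemma 2(i) therefore yields

$$E(e_s^2X)\le CN^{-1}+CN^{-1/2}+C\|e_s^2(\Lambda^{(s)}\wedge\sqrt N)^2\|_2\|\Theta\|_2\le CN^{-1/2}.$$

Now apply (5.5). ∎

For $z\ge1$, let
$$\mathcal I_z=\{k\le K:k\le z\nu,\ NB_k\le z\nu\}.$$
This is an interval containing $k_\circ$. By (M4) and (M2),

$$\|D_0(k)-D_0(l)\|_2^2\le C(|B_k-B_l|+|k-l|/N),\qquad\Big\|\max_{\mathcal I_z}|D_0|\Big\|_4^2\le CzL_\circ.\tag{5.11}$$

A tilde on a polynomial means that $e_{n-2K+1},\dots,e_n$ are set to zero. Thus

$$\|U-\tilde U\|_2^2\le2K\sup_s\|\partial_sU\|_2^2.\tag{5.12}$$

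Separating the last observations in this way follows an idea of [6] and [7]. The next lemma allows the order to be random.

**Lemma 6.** *Fix $z\ge1$. If $\tilde k\in\mathcal I_z$ is $\mathcal F_{n-2K}$-measurable, then $ED_0(\tilde k)^2=EL_n(\tilde k)+o(L_\circ)$.*

*Proof.* Put
$$v_k=\beta_k-\beta_K-N^{-1/2}\sum_{i\le k}\tilde\zeta_i\phi_i\in V_K,\qquad D_1(k)=\xi_n(\beta_K)+\xi_n(\Pi v_k).$$
The forms $\xi_n(\Pi\phi_i)$ and $\tilde\zeta_i$ involve disjoint sets of innovations. Hence $D_0(k)-D_1(k)$ equals

$$\xi_n((I-\Pi)(\beta_k-\beta_K))-N^{-1/2}\sum_{i\le k}\big\{\xi_n((I-\Pi)\phi_i)\diamond\zeta_i+\xi_n(\Pi\phi_i)\diamond(\zeta_i-\tilde\zeta_i)\big\}.$$

By (5.2), (5.12), (M4) and (M2),
$$\Big\|\max_{\mathcal I_z}|D_0-D_1|\Big\|_4^2\le Cz(\epsilon_n^2+K/N)L_\circ=o(L_\circ).$$

Condition on $\mathcal F_{n-2K}$, and use (5.2) and $\beta_K\perp V_K$. This gives

$$ED_1(\tilde k)^2=E|\beta_K+\Pi v_{\tilde k}|^2=\{1+o(1)\}E\big(B_{\tilde k}+|\tilde{\boldsymbol\zeta}_{\tilde k}|^2/N\big).$$

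Finally, (5.6) and (5.12) imply $E\max_{k\in\mathcal I_z}\big||\tilde{\boldsymbol\zeta}_k|^2-k\big|=o(\nu)$. ∎

*Proof of Proposition 2.* Take $\hat k\equiv k_\circ$. Lemmas 3–5, (5.8) and (5.11) give $\|D(k_\circ)-D_0(k_\circ)\|_2^2=o(L_\circ)$. Lemma 6 gives $ED_0(k_\circ)^2\sim L_\circ$. The sequence $k_\circ$ was arbitrary, so the convergence is uniform. ∎

From now on, $k_\circ=k_n^*$, $\nu=NL_n^*$, and $\hat k$ satisfies (3.1). Fix $\kappa\ge100$, and put $\mathcal I=\mathcal I_\kappa$ and $\mathcal E=G\cap\{\hat k\in\mathcal I\}$. Terms written $o(\cdot)$, $o_p(\cdot)$ or $O_p(\cdot)$ may depend on $\kappa$.

**Lemma 7.** *With $C$ independent of $\kappa$,*
$$P(\mathcal E^c)\le C\kappa^{-3}+o(1),\qquad E\{D(\hat k)^2;\mathcal E^c\}\le\{C\kappa^{-1/2}+o(1)\}L_n^* .$$

*Proof.* Let $z_j=\kappa(5/4)^j$ and $\mathcal S_j=G\cap\{\hat k\in\mathcal I_{z_j}\setminus\mathcal I_{z_{j-1}}\}$ for $j\ge1$. Only $O(\log N)$ of these events are nonempty.

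Work on $\mathcal S_j$. If $NB_{\hat k}>z_{j-1}\nu$, then $\Lambda\ge cz_j$ by (5.9).

Otherwise $k=\hat k$ satisfies $0.8z_j\nu<k\le z_j\nu$. In particular $k\ge100k_n^*$ and $z_j\le2K$. Since $\hat\sigma_K^2\ge0.99$, (3.1) gives $N(\hat\sigma^2_{k_n^*}-\hat\sigma_k^2)\ge1.9k$. The left side is the squared length of the projection of $(e_{t+1}+\xi_t(\beta_{k_n^*}))_t$ onto a subspace of the span of the first $k$ regressors. Therefore

$$\sqrt{1.9k}\le|\boldsymbol\zeta_k|/\sqrt{0.99}+\sqrt{\Lambda\nu}.$$

It follows that $\Lambda\nu\ge0.02k$ or $|\boldsymbol\zeta_k|^2>1.5k$. In the first case, $\Lambda\ge cz_j$ again. In the second, $|\boldsymbol\zeta_m|^2>1.2z_j\nu$ for $m=K\wedge\lfloor z_j\nu\rfloor$. Lemma 2 now gives

$$P(\mathcal S_j)\le C\big(z_j^{-3}+N^{-1}z_j^{-2}+N^{-1}1_{\{z_j\le2K\}}\big).$$

Consequently,

$$\sum_jz_jP(\mathcal S_j)^{1/2}\le C\{\kappa^{-1/2}+N^{-1/2}(\log N+K)\}=C\kappa^{-1/2}+o(1).\tag{5.13}$$

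Together with Lemma 3, this proves the first assertion.

For the second, use (5.8) on $G^c$. On $G$, the terms $N^{-1/2}\rho_0$ and $\mathbf y_{\hat k}'g_{\hat k}$ contribute $o(L_n^*)$ by Lemmas 4 and 5. On $\mathcal S_j$, the rest of (5.7) is bounded by
$$\max_{k\in\mathcal I_{z_j}}\{|D_0(k)|+CN^{-3/4}T_k\}.$$
The squared $L^4$ norm of this maximum is at most $Cz_jL_n^*$. Apply the Cauchy–Schwarz inequality and (5.13). ∎

It remains to study the selection within $\mathcal I=\{k_0,\dots,k_1\}$. Put $\theta_i=\sqrt N\langle\mu,\phi_i\rangle$, so that $\theta_i^2=N(B_{i-1}-B_i)$. For $k\in\mathcal I$, define

$$\Xi(k)=-\nu^{-1/2}\sum_{k_0<i\le k}(\zeta_i\diamond\zeta_i+2\theta_i\zeta_i),\qquad\tau(k)=\nu^{-1}\sum_{k_0<i\le k}(2+4\theta_i^2),$$

$$\mathcal C(k)=NL_n(k)/\sqrt\nu+\Xi(k).$$

Then $0\le\tau(k)\le6\kappa$. Since $\partial_s(\zeta_i\diamond\zeta_i)=2\zeta_i^{(s)}\diamond\partial_s\zeta_i$, (5.3) and (M4) give

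$$\|\Xi(k)-\Xi(l)\|_2^2+N\sup_s\|\partial_s\{\Xi(k)-\Xi(l)\}\|_2^2\le C|\tau(k)-\tau(l)|.\tag{5.14}$$

**Lemma 8.** *On $\mathcal E$, $\mathcal C(\hat k)\le\min_{\mathcal I}\mathcal C+o_p(1)$.*

*Proof.* We work on $G$. All estimates are uniform in $k\in\mathcal I$. Start from the identity

$$N\hat\sigma_k^2=\sum_te_{t+1}^2+2\sqrt N\zeta(\beta_k)+NQ(\beta_k)-(\boldsymbol\zeta_k+\sqrt N\mathbf w_k)'Q_k^{-1}(\boldsymbol\zeta_k+\sqrt N\mathbf w_k).$$

By (5.10), $\sqrt N|\mathbf w_k|=O_p(\sqrt{KL_n^*})$. The terms containing $\mathbf w_k$ are therefore $O_p(K\sqrt{L_n^*})=o_p(\sqrt\nu)$.

Next,
$$|(Q_k-I)\boldsymbol\zeta_k|\le\delta|\boldsymbol\zeta_K|+N^{-1/2}\Big|\Big(\sum_{i\le k}\zeta_i\eta_{ij}\Big)_{j\le K}\Big| .$$
Split $\zeta_i\eta_{ij}$ into its Wick product, its mean and a remainder.

- The Wick products give a vector of length $O_p(K)$, by (M2) and (M4).
- The means give length $O(K)$. Indeed, (5.3) implies $\|\sum_jd_j\eta_{ij}\|_2\le C|d|$, and hence $\sum_j(E\zeta_i\eta_{ij})^2\le C$ for each $i$.
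- The remainders give length $O_p(K^{3/2}N^{-1/2})$, by Lemma 1.

Thus $|(Q_k-I)\boldsymbol\zeta_k|=o_p(1)$. Since $|\boldsymbol\zeta_k|=O_p(\sqrt\nu)$, Lemma 1 yields

$$\boldsymbol\zeta_k'Q_k^{-1}\boldsymbol\zeta_k=k+\sum_{i\le k}\zeta_i\diamond\zeta_i+o_p(\sqrt\nu).$$

Now subtract from $N\{Q(\beta_k)-B_k\}$ its value at $k_0$. The result is

$$N\langle\Delta(\beta_k-\beta_{k_0}),\beta_k+\beta_{k_0}\rangle+\sqrt N\{\eta(\beta_k,\beta_k)-\eta(\beta_{k_0},\beta_{k_0})\}.$$

The first term is at most $2\kappa\nu\delta=O_p(\sqrt{\nu L_n^*})=o_p(\sqrt\nu)$ in modulus. The increments of the second term are $\sqrt N\eta(\beta_k+\beta_l,\beta_k-\beta_l)$. Since $B_{k_0}\le\kappa L_n^*\to0$, (A.5) implies $k_0\to\infty$. By (5.1) and (5.3), these increments have second moments $o(1)N|B_k-B_l|$. The second term is then $o_p(\sqrt\nu)$ by (M2).

We have shown that, up to a term not depending on $k$,

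$$N\hat\sigma_k^2+2k=\sqrt\nu\,\{\mathcal C(k)+o_p(1)\}.$$

Finally, the identity for $N\hat\sigma_k^2$ at $k=k_0$ and $k=K$ shows that both $\hat\sigma^2_{k_0}$ and $\hat\sigma_K^2$ equal $1+O_p(N^{-1/2}+L_n^*)$. The same then holds for $\omega_k$ in (3.1). Since $K(N^{-1/2}+L_n^*)=o(\sqrt\nu)$, the lemma follows from (3.1). ∎

The next lemma replaces (K.6). Its proof combines Lindeberg's method with Gaussian interpolation, as in [13]. The last step is a form of the familiar uniqueness argument for the minimizer of a Gaussian process; compare [9].

**Lemma 9.** *If random orders $k',k''\in\mathcal I$ both minimize $\mathcal C$ up to $o_p(1)$, then $\tau(k')-\tau(k'')=o_p(1)$.*

*Proof.* Let the $c_i$ be deterministic and uniformly bounded, and let sums run over $k_0<i\le k_1$. Put $F=\nu^{-1/2}\sum c_i(\zeta_i\diamond\zeta_i+2\theta_i\zeta_i)$. We first show that

$$Ee^{\mathrm iF}-\exp\Big\{-\frac1{2\nu}\sum c_i^2(2+4\theta_i^2)\Big\}\to0.\tag{5.15}$$

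As in (5.14), $\|F\|_2=O(1)$ and $\sup_s\|\partial_sF\|_2=O(N^{-1/2})$. By (M3) with $r=3$, we may assume that the $e_t$ are standard normal. By Lemma 1, we may then replace $e^{\mathrm iF}$ by $\psi(\boldsymbol\zeta)$, where $\boldsymbol\zeta=(\zeta_i)_{k_0<i\le k_1}$ and

$$\psi(u)=\exp\Big\{\mathrm i\nu^{-1/2}\sum c_i(u_i^2-1+2\theta_iu_i)\Big\}.$$

Let $\Gamma_{ij}=\frac12\sum_s\partial_s\zeta_i\,\partial_s\zeta_j$, so that $E\Gamma=I$. Let $\mathbf g$ be an independent standard normal vector. Since $\zeta_i=\frac12\sum_se_s\partial_s\zeta_i$, Gaussian integration by parts gives

$$\frac d{dt}E\psi(\sqrt t\,\boldsymbol\zeta+\sqrt{1-t}\,\mathbf g)=\frac12E\big\langle\nabla^2\psi(\sqrt t\,\boldsymbol\zeta+\sqrt{1-t}\,\mathbf g),\ \Gamma-I\big\rangle .$$

The Frobenius norm of $\nabla^2\psi(u)$ is $O(1+|u|^2/\nu)$, which is bounded in $L^2$ along this path. By Lemma 1, the Frobenius norm of $\Gamma-I$ is $O(KN^{-1/2})$ in $L^2$. Hence $E\psi(\boldsymbol\zeta)-E\psi(\mathbf g)\to0$.

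For a standard normal variable $g$ and $p\to0$,

$$\log Ee^{\mathrm i\{p(g^2-1)+qg\}}=-\mathrm ip-\tfrac12\log(1-2\mathrm ip)-\frac{q^2}{2(1-2\mathrm ip)}=-(p^2+q^2/2)\{1+O(|p|)\}.$$

Since $\nu\to\infty$, this proves (5.15).

Let $W$ be a standard Brownian motion. Take any fixed number of orders in $\mathcal I$, possibly depending on $n$. By (5.15), the joint laws of $\Xi$ and of $W\circ\tau$ at these orders have bounded Lipschitz distance tending to zero. To see this, pass to subsequences along which the values of $\tau$ converge.

Cover $[0,6\kappa]$ by $O(\kappa/\gamma)$ intervals of length $3\gamma$. Then (5.14) and (M2) give

$$E\max_{|\tau(k)-\tau(l)|\le2\gamma}|\Xi(k)-\Xi(l)|^4\le C\kappa\gamma,\qquad0<\gamma<1,\tag{5.16}$$

and the same bound holds for $W\circ\tau$. Choose one order in each nonempty cell of a fine grid for $\tau$. It follows that the laws of $\Xi$ and $W\circ\tau$ on $\mathbb R^{\mathcal I}$, with the maximum norm, also have bounded Lipschitz distance tending to zero.

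Fix $\gamma>0$. For each integer $j$ such that both sets below are nonempty, let

$$\Phi_j=\min_{\tau(k)\ge(j+1)\gamma}\mathcal C(k)-\min_{\tau(k)\le j\gamma}\mathcal C(k).$$

This is a 2-Lipschitz function of $\Xi$. If $\Xi$ is replaced by $W\circ\tau$, it becomes $W((j+1)\gamma)-W(j\gamma)$ plus an independent variable, whatever the values of $L_n$. Therefore
$$\limsup_{n\to\infty}P(|\Phi_j|\le\epsilon)\le C\epsilon/\sqrt\gamma .$$

On the event $|\tau(k')-\tau(k'')|>2\gamma$, the two orders lie in the two sets defining $\Phi_j$ for some $j\le6\kappa/\gamma$. This forces $\min_j|\Phi_j|=o_p(1)$ on that event. Its probability therefore tends to zero. ∎

*Proof of Theorem 1.* Let $\tilde k$ be the smallest minimizer over $\mathcal I$ of $NL_n(k)/\sqrt\nu+\tilde\Xi(k)$. It is $\mathcal F_{n-2K}$-measurable.

By (5.12), (5.14) and (M2), $\max_{\mathcal I}|\Xi-\tilde\Xi|=o_p(1)$. So $\tilde k$ minimizes $\mathcal C$ up to $o_p(1)$. Apply Lemmas 8 and 9, with $k'=\hat k$ on $\mathcal E$, $k'=\tilde k$ elsewhere, and $k''=\tilde k$. We obtain

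$$\{\tau(\hat k)-\tau(\tilde k)\}1_{\mathcal E}=o_p(1).$$

By (5.11), the process $D_0/\sqrt{L_n^*}$ also satisfies (5.16), and its maximum over $\mathcal I$ is bounded in $L^4$. Hence
$$E[\{D_0(\hat k)-D_0(\tilde k)\}^2;\mathcal E]=o(L_n^*).$$
Combining this with (5.7) and Lemmas 4 and 5 gives

$$E\{D(\hat k)^2;\mathcal E\}=E\{D_0(\tilde k)^2;\mathcal E\}+o(L_n^*).$$

By (5.11) and Lemma 7,
$$E\{D_0(\tilde k)^2;\mathcal E^c\}\le C\kappa L_n^*P(\mathcal E^c)^{1/2}\le\{C\kappa^{-1/2}+o(1)\}L_n^* .$$

The definition of $\tilde k$ implies
$$0\le L_n(\tilde k)/L_n^*-1\le2\nu^{-1/2}\max_{\mathcal I}|\tilde\Xi| .$$
The expectation of the right side tends to zero. Lemma 6 therefore gives $ED_0(\tilde k)^2\sim L_n^*$.

Using Lemma 7 once more, we conclude that

$$\limsup_{n\to\infty}|q_n(\hat k)/L_n^*-1|\le C\kappa^{-1/2}.$$

Let $\kappa\to\infty$. ∎

*Proof of Corollary 1.* The excess MSPE is $EY$, where $Y=|\hat\mu_{\hat k}-\mu|^2=B_{\hat k}+|h_{\hat k}|^2$. As in (5.8), the event $G^c$ contributes $o(1/N)$.

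On $G$, (5.9) gives $Y\le C(\Lambda L_n^*+|\boldsymbol\zeta_{\hat k}|^2/N)$. So the restriction of $Y$ to $G\cap\{\hat k\in\mathcal I_z\}$ has $L^2$ norm at most $CzL_n^*$. By (5.13), $\mathcal E^c$ contributes at most $\{C\kappa^{-1/2}+o(1)\}L_n^*$. Also $Y1_{\mathcal E}/L_n^*$ is uniformly integrable.

On $\mathcal E$, the proof of Lemma 8 gives $h_{\hat k}=N^{-1/2}\boldsymbol\zeta_{\hat k}+o_p(\sqrt{L_n^*})$. By (5.6), $Y=L_n(\hat k)+o_p(L_n^*)$. By Lemma 8 and $\max_{\mathcal I}|\Xi|=O_p(1)$, this equals $L_n^*\{1+o_p(1)\}$. Let $n\to\infty$ and then $\kappa\to\infty$. ∎

*Proof of Theorem 2.* The matrix $\hat R_n(k)$ does not involve $x_n$. Given $\mathcal F_{n-1}$, $D(k)$ is therefore a quadratic polynomial in $e_n$. Up to sign, its leading coefficient is the first coordinate $d_k$ of $\{N\hat R_n(k)\}^{-1}\mathbf x_{n-1}(k)$.

Both $\det\hat R_n(k)$ and $d_k\det\hat R_n(k)$ are polynomials in $x_1,\dots,x_{n-1}$. Neither vanishes identically. Indeed, if $x_K=x_{n-1}=1$ and the other values are zero, then $N\hat R_n(k)=\operatorname{diag}(2,1,\dots,1)$ and $d_k=1/2$.

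Given $\mathcal F_0$, the vector $(x_1,\dots,x_{n-1})$ is an invertible affine function of independent variables, which have no atoms by (A.2). Hence, almost surely, $\hat R_n(k)$ is invertible and $d_k\ne0$ for every $k\le K$.

There are thus finite, positive, $\mathcal F_{n-1}$-measurable variables $c_*$ and $C_*$ such that
$$\min_{k\le K}|D(k)|\ge c_*e_n^2\qquad\text{whenever }|e_n|\ge C_* .$$
Since $e_n$ is independent of $\mathcal F_{n-1}$ and $Ee_n^4=\infty$, we get $E\min_kD(k)^2=\infty$. Finally, $D(\hat k)$ is independent of $e_{n+1}$, so $q_n(\hat k)=\infty$. ∎

*Proof of Corollary 2.* Theorem 1 and Proposition 2 show that statement 1 implies statement 2. Statement 2 implies statement 3 by definition. Statement 3 implies statement 1 by Theorem 2. ∎

## 6. Discussion and concluding remarks

(1) *Moment restrictions.* Section 6 of [7] describes a trade-off between the number of moments and the number of candidate models. Theorems 1 and 2 show that there is no such trade-off in the range $K_n=o(n^{1/2})$: the threshold is four throughout. The route suggested in [7] was to weaken the assumptions behind moment bounds for $\hat R_n^{-1}(k)$. Proposition 1 does this for the bound on $E\|\hat R_n^{-1}(k)\|^q$. The proof of Theorem 1 needs more, namely the conditional version in Lemma 3, because the remaining factors have no moments to spare.

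(2) *The shape of the risk curve.* In [7], condition (K.6) is used to compare the selected predictor with the predictor of order $k_n^*$. Here the comparison is with a random order computed without the last $2K_n$ innovations. Lemma 9 makes this possible for every sequence $B_k$ allowed by (A.1) and (A.5).

(3) *Scope.* The results concern one-step least squares prediction with independent innovations. They do not contain the results of [3] and [8], which allow dependent innovations under stronger moment conditions. We do not claim that the range $K_n=o(n^{1/2})$ is the largest possible.
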